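# Spurious Limits and a Sharp Midpoint Closure Condition for Bernstein Polynomial Direct Methods in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernstein polynomial can be small while its control points are exponentially large. This fact limits costate estimation by the direct method that imposes the constraints at the control points. Cichella et al. proved that solutions of its relaxed Karush–Kuhn–Tucker (KKT) system converge to an extremal, assuming convergence of the primal and dual control polygons. We show that the dual assumption can be neither dropped nor replaced by convergence of the polynomials. For the minimum energy nonholonomic integrator, *every* admissible $\mathcal C^1$ trajectory is a limit of solutions, for any positive primal tolerances and zero dual tolerance. If the primal tolerance at order $N$ is $e^{-o(N)}$, the costate polynomials can be made to converge as well. We then determine how far the assumption can be weakened. Suppose that the primal polygons, the state slopes and the boundary multipliers converge, and that the active path constraints have independent control gradients. Then the limit is an extremal if the two middle costate coefficients differ by $O(\sqrt N)$. No larger order suffices, even for exact local minimizers. Finally, for a strictly convex problem with $n\ge2$ integrators and a control bound, the multipliers of the global minimizer grow like $N^{(n-1)/2}$ along even $N$.

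## 1 Introduction

Direct methods replace an optimal control problem by a nonlinear program (NLP). The multipliers of the NLP provide an estimate of the costate, which is used to judge whether a computed trajectory is optimal. This test is meaningful only if the discrete optimality conditions reduce, in the limit, to the continuous ones.

Obstacles to this are known for several schemes. In Legendre–Gauss–Lobatto collocation the discrete adjoint system has a null space, and the costate estimates can fail to converge [5, 6]. Closure conditions at the end points were proposed for that scheme in [4]. The discrete adjoints of backward differentiation formulas are in general inconsistent and are interpreted in a weak sense [7]. In nonlinear programming, limits of approximate KKT points need not be KKT points when no constraint qualification holds [8].

For Bernstein polynomials, primal consistency was studied in [2], and costate estimation with constraints at time nodes in [3]. The closest work is that of Cichella, Kaminer, Walton, Hovakimyan and Pascoal [1], where the constraints are imposed at the control points. They introduce a relaxed KKT system that needs no closure conditions at the end points, and prove that its limits are extremals. Their hypotheses include uniform convergence of the control polygons of the multipliers, and of the slopes of the costate polygon [1, Assumption 4]. This paper determines how much of that assumption is needed.

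- Without it, the relaxed system can lose all information on optimality. For the nonholonomic integrator, its limits include every admissible $\mathcal C^1$ trajectory (Theorem 1).
- Suppose that the primal variables and boundary multipliers converge and that the path constraints are regular. Then one bound of order $\sqrt N$, at the midpoint, can replace it (Theorem 2). The order is optimal (Theorem 3).
- The assumption fails for the exact global minimizers of simple strictly convex problems, whose multipliers can grow like an arbitrarily high power of $N$ (Theorem 4).

These results do not contradict the theorems of [1].

Section 2 collects properties of the differentiation matrix. Sections 3 and 4 recall the problems and their optimality conditions. Section 5 studies the limits of the relaxed KKT system, Section 6 analyzes two examples without relaxation, and Section 7 concludes.

## 2 Notation and mathematical background

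Let $t_j=j/N$, $w=1/(N+1)$, $m=\lfloor N/2\rfloor$ and $b_{j,N}(t)=\binom Njt^j(1-t)^{N-j}$. Positive constants independent of $N$ are denoted by $C,c$. Statements are understood for large $N$, and sequences may be indexed by any infinite set of orders $N$.

Coefficients $v=(v_0,\dots,v_N)$ define the polynomial $\mathcal Bv=\sum_jv_jb_{j,N}$ and the slopes $\Delta_jv=N(v_{j+1}-v_j)$. Set $v_{-1}=v_{N+1}=0$. The differentiation matrix of [1], its transpose, and an averaging operator act by
$$
\begin{aligned}
(Dv)_j&=j(v_j-v_{j-1})+(N-j)(v_{j+1}-v_j),\\
(D^*v)_k&=(N-k+1)v_{k-1}+(2k-N)v_k-(k+1)v_{k+1},\\
(Sv)_k&=w\big[(N-k)v_k+(k+1)v_{k+1}\big].
\end{aligned}
$$
Thus $(Dv)_j$ is a convex combination of adjacent slopes, and $(Sv)_{-1}=(Sv)_N=0$. Products of coefficient vectors are taken entry by entry. Define
$$
g_k=(-1)^k\binom Nk,\qquad \hat g_k=g_k\Big/\binom Nm,\qquad \kappa(t)=\log2+t\log t+(1-t)\log(1-t).
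$$
The function $\kappa$ decreases strictly on $[0,\frac12]$, from $\log 2$ to $0$. Stirling's formula gives $\binom Nk=2^Ne^{-N\kappa(t_k)+o(N)}$ and
$$
|\hat g_k|\le Ce^{-cN(t_k-1/2)^2},\qquad |\hat g_k|\ge c\ \text{ if } |t_k-\tfrac12|\le2N^{-1/2}.\tag{1}
$$

**Lemma 1.** Let $d_k=v_{k+1}-v_k$. Then:

1. $-w(D^*v)_k=(Sv)_k-(Sv)_{k-1}$ for $0\le k\le N$.
2. $v_k=(Sv)_k-w(k+1)d_k$ and $v_{k+1}=(Sv)_k+w(N-k)d_k$ for $0\le k<N$.
3. $-(D^*v)_k=(N-k+1)d_{k-1}+(k+1)d_k$ for $0<k<N$.
4. $D^*(gv)=g\,Dv$ and $(S(gv))_k=w(N-k)g_k(v_k-v_{k+1})$. In particular, $D^*g=0$.

**Proof:** Expand both sides. For item 4, use $(k+1)g_{k+1}=-(N-k)g_k$. ∎

Up to sign, $\mathcal Bg$ is the shifted Legendre polynomial [10]. The next proof adapts Laplace's integral for that polynomial. We use the degree elevation formula [10]: a polynomial with coefficients $\eta_i$ in degree $n\le N$ has, in degree $N$, the coefficients
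$$
v_j=\sum_i\eta_i\binom ni\binom{N-n}{j-i}\Big/\binom Nj.\tag{2}
$$

**Lemma 2.** If $v$ is given by (2), then $\|\mathcal B(gv)(t)\|\le2^n\max_i\|\eta_i\|$ on $[0,1]$. In particular, $|\mathcal Bg|\le1$.

**Proof:** Let $0<t<1$ and $Q(\zeta)=\sum_i\eta_i\binom ni(-\zeta)^i$. By (2), $\sum_jg_jv_j\zeta^j=(1-\zeta)^{N-n}Q(\zeta)$. Hence $\mathcal B(gv)(t)$ is the mean of
$$
(1-\zeta)^{N-n}Q(\zeta)(1-t+t/\zeta)^N
$$
over the circle $\zeta=\varrho e^{\mathrm i\varphi}$, where we choose $\varrho=\sqrt{t/(1-t)}$. On this circle,
$$
|(1-\zeta)(1-t+t/\zeta)|^2=(1-2t)^2+4t(1-t)\sin^2\varphi\le1 .
$$
The remaining factor $Q(\zeta)(1-t+t/\zeta)^n$ is bounded by $\max\|\eta_i\|$ times the $n$th power of $(1+\varrho)(1-t+t/\varrho)=1+2\sqrt{t(1-t)}\le2$. ∎

**Lemma 3.** For every $v$ and $t\in[0,1]$,
$$
\|\mathcal Bv(t)\|\le\max_j\|v_j\|\Big/\binom Nj+2\max_k\|(Sv)_k\| .
$$

**Proof:** Let $0<t<1$, $v=gp$ and $\omega_j=\binom Njb_{j,N}(t)$. The sequence $\omega_j$ is log-concave. Let it be largest at $j^*$. Summation by parts gives
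$$
\mathcal Bv(t)=p_{j^*}\mathcal Bg(t)+\sum_{i<j^*}(p_i-p_{i+1})\sum_{j\le i}(-1)^j\omega_j+\sum_{i\ge j^*}(p_{i+1}-p_i)\sum_{j>i}(-1)^j\omega_j .
$$
Each inner sum is alternating with monotone terms, so its modulus is at most $\min(\omega_i,\omega_{i+1})$. By Lemma 1(4) and $w(N-i)+w(i+1)=1$,
$$
\min(\omega_i,\omega_{i+1})\|p_i-p_{i+1}\|=\|(Sv)_i\|\min\Big(\frac{b_{i,N}}{w(N-i)},\frac{b_{i+1,N}}{w(i+1)}\Big)\le\|(Sv)_i\|(b_{i,N}+b_{i+1,N}).
$$
Sum over $i$ and use $|\mathcal Bg|\le1$. ∎

## 3 Problem formulation

**Problem $P$.** Minimize $E(x(0),x(1))+\int_0^1F(x,u)\,dt$ subject to
$$
\dot x=f(x,u),\qquad e(x(0),x(1))=0,\qquad h(x,u)\le0 .
$$

**Problem $P_N$.** Minimize $E(x_0,x_N)+w\sum_kF(x_k,u_k)$ subject to
$$
\|(Dx)_k-f(x_k,u_k)\|\le\delta_P^N,\qquad e(x_0,x_N)=0,\qquad h(x_k,u_k)\le0,\qquad k=0,\dots,N.\tag{3}
$$
When the dynamics are imposed as equalities, we write $P_N^0$.

**Assumption 1.** The functions $E,F,f,e,h$ are continuously differentiable.

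## 4 Costate estimation for Problem $P$

### 4.1 First order optimality conditions of Problem $P$

Let $\mathcal L=F+\lambda^\top f+\mu^\top h$. Let $G_0,G_1$ be the gradients of $E+\nu^\top e$ with respect to the initial and final states. Gradients are columns.

**Problem $P_\lambda$.** Find an admissible pair $(x,u)$ and multipliers $(\lambda,\mu,\nu)$ such that
$$
\dot\lambda=-\mathcal L_x,\quad\mathcal L_u=0,\quad\mu\ge0,\quad\mu^\top h=0,\quad\lambda(0)=-G_0,\quad\lambda(1)=G_1.\tag{4}
$$
Such a pair is called an *extremal*.

### 4.2 KKT conditions of Problem $P_N$

Throughout, $\lambda_k,\mu_k$ are the NLP multipliers multiplied by $N+1$, as in the covector mapping of [1]. A superscript $[k]$ denotes evaluation at $(x_k,u_k,\lambda_k,\mu_k)$. We put $\sigma=S\lambda$. By Lemma 1(1), the relaxed KKT system of [1] reads as follows.

**Problem $P_{N\lambda}$.** Find $(x_k,u_k,\lambda_k,\mu_k)_{k=0}^N$ and $\nu_N$ satisfying (3) and
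$$
|\mu_k^\top h^{[k]}|\le\delta_D^N,\quad\mu_k\ge-\delta_D^N\mathbf 1,\quad\|\mathcal L_u^{[k]}\|\le\delta_D^N,\qquad0\le k\le N,\tag{5}
$$
$$
\|\mathcal L_x^{[k]}-(D^*\lambda)_k\|\le\delta_D^N,\qquad0<k<N,\tag{6}
$$
$$
\|\sigma_0+w\mathcal L_x^{[0]}+G_0\|\le\delta_D^N,\qquad\|{-\sigma_{N-1}}+w\mathcal L_x^{[N]}+G_1\|\le\delta_D^N.\tag{7}
$$

Here $G_0,G_1$ are evaluated at $(x_0,x_N,\nu_N)$, and $\delta_P^N,\delta_D^N\to0$. With zero tolerances, this is the KKT system of $P_N^0$.

**Assumption 2.** The multipliers $\nu_N$ converge. There are $x^\infty\in\mathcal C^1$ and $u^\infty\in\mathcal C^0$ such that $x_k-x^\infty(t_k)$, $\Delta_kx-\dot x^\infty(t_k)$ and $u_k-u^\infty(t_k)$ tend to zero uniformly in $k$.

This is [1, Assumption 3] together with convergence of $\nu_N$. The dual assumption of [1] requires, in addition, uniform convergence of $\lambda_k$, $\Delta_k\lambda$ and $\mu_k$. We will replace this by a bound on the *midpoint defect*
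$$
\Gamma_N=\|\lambda_{m+1}-\lambda_m\| .
$$
The dual assumption of [1] implies $\Gamma_N=O(1/N)$.

## 5 Feasibility and consistency of Problem $P_{N\lambda}$

We first show that Problem $P_{N\lambda}$ can have far too many solutions. Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and consider Brockett's nonholonomic integrator [9].

**Problem B.** For $x=(y,z)\in\mathbb R^2\times\mathbb R$, minimize $\frac12\int_0^1\|u\|^2dt$ subject to
$$
\dot y=u,\qquad\dot z=y^\top Ju,
$$
with prescribed end points $x(0)\ne x(1)$.

Write $\lambda=(p,\ell)$. Then $\mathcal L_u=u+p-\ell Jy$, $\mathcal L_y=\ell Ju$ and $\mathcal L_z=0$. Extremals satisfy $\dot u=2\ell Ju$ with $\ell$ constant, so $y$ traces a circle or a line at constant speed. No admissible trajectory is abnormal: without the cost term the same equations force $\ell u=0$, hence $\ell=0$ and $p=0$.

**Lemma 4.** Fix $\bar a<\frac12$ and $R>0$. Let $1\le L\le\bar aN$ and $\Lambda:=K\binom NL\ge4N$. Suppose that $(y_j,z_j)$ satisfy the boundary conditions, that $\|y_j\|,\|\Delta_jy\|\le R$, and that
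$$
z_{j+1}=z_j+y_j^\top Jy_{j+1}.\tag{8}
$$
If $L>1$, suppose also that $y_j$ is affine in $j$ on $j\le L+1$ and on $j\ge N-L-1$. Then there is $r$ with $\max\|r_j\|\le CN/\Lambda$ such that
$$
u=Dy-r,\qquad\ell=Kg,\qquad p=-u+KgJy\tag{9}
$$
solve Problem $P_{N\lambda}$ for Problem B, with $\delta_D^N=0$ and $\delta_P^N=CN/\Lambda$. The boundary multiplier is
$$
\nu_N=\big((Su)_0,\,0,\,-(Su)_{N-1},\,0\big)+O(1/N).
$$

**Proof:** Since $J$ is skew, (8) gives $(Dz)_j=y_j^\top J(Dy)_j$. The dynamic residuals are therefore $r_j$ and $y_j^\top Jr_j$. Equation (9) gives $\mathcal L_u=0$. Stationarity in $z$ follows from $D^*g=0$. By Lemma 1(4),
$$
\mathcal L_y-D^*p=KgJu+D^*u-KgJDy=D^*u-KgJr .
$$
Hence (6) becomes
$$
(D^*r)_k+Kg_kJr_k=\rho_k:=(D^*Dy)_k,\qquad0<k<N.\tag{10}
$$
The interior rows of $D^*$ have absolute sums at most $2N$ and annihilate constants. Thus $\|\rho_k\|\le2NR$, and $\rho_k=0$ unless $L\le k\le N-L$.

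Let $L_0\le L$ be the least $k\ge1$ with $K|g_k|\ge4N$. Set $r_{L_0-1}=r_{N-L_0+1}=0$. On the block $L_0\le k\le N-L_0$, the map
$$
r_k\mapsto(Kg_kJ)^{-1}\big(\rho_k-(D^*r)_k\big)
$$
is a contraction with constant $\frac12$ in the maximum norm. Its fixed point solves (10) on the block and has norm at most $4NR/\Lambda$.

For $k=L_0-1,\dots,1$, define $r_{k-1}$ by (10):
$$
r_{k-1}=\frac{(N-2k)r_k+(k+1)r_{k+1}}{N-k+1}-\frac{Kg_kJr_k}{N-k+1}.
$$
The first term is a convex combination. Each step therefore increases the running maximum by a factor at most $1+2K|g_k|/N$. In this range $K|g_k|<4N$ and $|g_{k-1}/g_k|\le\bar a/(1-\bar a)<1$, so the product of these factors is bounded. The right end is symmetric. This proves the bound on $r$.

Finally, (7) defines the $y$ components of $\nu_N$ as $(Su)_0+wKJr_0$ and $-(Su)_{N-1}+wKg_NJr_N$. If $L_0=1$, then $r_0=r_N=0$. Otherwise $K<4$. In both cases the extra terms are $O(1/N)$. ∎

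**Theorem 1 (Feasibility of arbitrary trajectories).** Let $(y^\infty,z^\infty,u^\infty)$ be any admissible trajectory of Problem B with continuous control. Let $\delta_D^N=0$, and let $\delta_P^N>0$ tend to zero.

1. For all large $N$, Problem $P_{N\lambda}$ has solutions that satisfy Assumption 2 with this limit.
2. If $\delta_P^N=e^{-o(N)}$, they can be chosen so that, in addition, $\mathcal B\lambda\to(-u^\infty,0)$ uniformly.
3. If $0<a<\frac12$ and $y^\infty$ is affine on $[0,a]$ and on $[1-a,1]$, the solutions in item 1 can be chosen with $\max_k\|\lambda_k\|\le e^{\kappa(a)N+o(N)}/\delta_P^N$.

**Proof:** Write $\delta=\delta_P^N$.

*Step 1: matching the end point.* Since the end points differ, $y^\infty$ is not constant. Choose a smooth scalar $\chi$ with compact support in $(0,1)$, and $\beta\in\mathbb R^2$, such that $\int\chi\,\beta^\top J\dot y^\infty\ne0$. In item 3 we can take the support in $(a,1-a)$, because $\dot y^\infty$ cannot vanish identically there.

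Let $y_j^0,\chi_j$ be any coefficients that have the end values of $y^\infty,\chi$ and converge to these functions uniformly, together with their slopes. Put $y_j=y_j^0+\tau\chi_j\beta$. The sum $\sum_jy_j^\top Jy_{j+1}$ is affine in $\tau$. Its constant term tends to $z^\infty(1)-z^\infty(0)$, and its slope tends to $2\int\chi\,\beta^\top J\dot y^\infty\neq0$. Hence, for some $\tau=\tau_N\to0$, the coefficients defined by (8) meet both boundary conditions exactly. Moreover, $\Delta_jz=y_j^\top J\Delta_jy$ converges uniformly to $\dot z^\infty$.

If Lemma 4 applies with $\Lambda\ge N^2/\delta$, the residual is at most $C\delta/N\le\delta$, and Assumption 2 follows. It remains to choose $y^0_j,\chi_j,L$ and $K$.

*Step 2: items 1 and 3.* Take $y_j^0=y^\infty(t_j)$ and $\chi_j=\chi(t_j)$. Take $L=1$ for item 1 and $L=\lfloor aN\rfloor-1$ for item 3. Set $K=N^2/\big(\delta\binom NL\big)$. By (9), $\max\|\lambda_k\|\le C(1+2^NK)$, which gives the bound in item 3.

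*Step 3: item 2.* Let
$$
n=\lceil\sqrt N+\log(1/\delta)\rceil,\quad\varepsilon=\big(\log(N/n)\big)^{-1/2},\quad L=\lfloor\varepsilon n\rfloor-1,\quad K=4^{-n}.
$$
Then $n=o(N)$, $\varepsilon\to0$ and $\varepsilon n/2\le L\le n$. Consequently,
$$
\binom NL\ge(N/n)^{\varepsilon n/2}=e^{n/(2\varepsilon)},\qquad\Lambda\ge e^n\ge N^2/\delta .
$$

Freeze $\dot y^\infty$ at its values at $\varepsilon$ and $1-\varepsilon$ on the two end intervals of length $\varepsilon$. Add a constant $o(1)$ to this derivative to restore the final value. Integration gives $y^\varepsilon$, affine on both end intervals, with $y^\varepsilon\to y^\infty$ in $\mathcal C^1$. Define $y_j^0$ and $\chi_j$ by (2), from $\eta_i=y^\varepsilon(i/n)$ and $\eta_i=\chi(i/n)$, respectively.

The weights in (2) form a hypergeometric distribution. Under it, $i\le j$, and $i/n$ has mean $t_j$ and variance at most $1/(4n)$. Chebyshev's inequality gives uniform convergence of the coefficients. The slopes are obtained from $n(\eta_{i+1}-\eta_i)$ by elevation from degree $n-1$ to $N-1$, so they converge uniformly as well.

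For $j\le L+1$, only indices with $i/n\le\varepsilon$ contribute. There $y_j^0$ is affine in $j$ and $\chi_j=0$. The right end is symmetric, so Lemma 4 applies. By (9) and Lemma 2,
$$
|\mathcal B\ell|\le4^{-n},\qquad\|\mathcal Bp+\mathcal Bu\|\le C2^n4^{-n}.
$$
Since $\mathcal Bu\to u^\infty$ uniformly, item 2 follows. ∎

**Remark 1.** Item 2 covers the tolerance $C/N$ of [1, Corollary 1]. Its limit satisfies every condition in (4) except, in general, the costate equation. Since $K\to0$, the coefficients $\lambda_0,\lambda_N$ converge to the values required by transversality. The Hamiltonian computed from the polynomials tends to $-\frac12\|u^\infty\|^2$. Thus every admissible trajectory of constant speed passes both the end point test and the constant Hamiltonian test in the limit. We do not claim that these solutions minimize $P_N$, or that a given solver returns them.

We now show that a single condition at the midpoint excludes spurious limits. Let
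$$
d_k=\lambda_{k+1}-\lambda_k,\qquad\theta_k=\binom{N+1}{k+1}\Big/\binom{N+1}{m+1}.
$$

**Lemma 5.** Suppose that, for a fixed $c_0$,
$$
\|(D^*\lambda)_k\|\le c_0(1+\|\lambda_k\|)\quad(0<k<N),
$$
$$
\|\sigma_0\|\le c_0(1+w\|\lambda_0\|),\qquad\|\sigma_{N-1}\|\le c_0(1+w\|\lambda_N\|).
$$
Then, for $0\le k<N$,
$$
\|d_k\|\le C(N^{-1/2}+\Gamma_N\theta_k),\qquad\|\sigma_k\|\le C(1+N^{-1/2}\Gamma_N\theta_k).
$$

**Proof:** We treat $k\le m$. The other half follows by reversing the coefficients, which replaces $m$ by $N-1-m\le N/2$. For $1\le k\le m$,
$$
\frac{\theta_{k-1}}{\theta_k}=\frac{k+1}{N-k+1}\le e^{-2w(m-k)}.
$$
Hence $\theta_k/\theta_i\le e^{-w(i-k)(i-k-1)}$ for $k\le i\le m$, and
$$
\sum_{i=k}^m\frac{\theta_k}{\theta_i}\le C\sqrt N,\qquad\sum_{k=0}^i\theta_k\le C\sqrt N\,\theta_i.\tag{11}
$$
By Lemma 1(2) and (3),
$$
(N-k+1-c_0)\|d_{k-1}\|\le(k+1)\|d_k\|+c_0(1+\|\sigma_{k-1}\|).
$$
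Iterate downward from $m$. Since $(1-2c_0/N)^{-m}$ is bounded,
$$
\|d_k\|\le C\Gamma_N\theta_k+\frac CN\sum_{i=k}^{m-1}\frac{\theta_k}{\theta_i}(1+\|\sigma_i\|).\tag{12}
$$
Lemma 1(1) and (2), with the discrete Gronwall inequality, give $\|\sigma_i\|\le C(1+w\sum_{k\le i}\|d_k\|)$.

Let $X=\max_{k\le m}\|d_k\|/(N^{-1/2}+\Gamma_N\theta_k)$. By (11),
$$
\|\sigma_i\|\le C+CXN^{-1/2}(1+\Gamma_N\theta_i).
$$
Substituting in (12) and using (11) again yields $X\le C+CXN^{-1/2}$. Thus $X\le C$, and both bounds follow. ∎

**Assumption 3.** For each $t$, the gradients with respect to $u$ of the components of $h$ that vanish at $(x^\infty(t),u^\infty(t))$ are linearly independent.

This assumption is void without path constraints. It is not required in [1], where $\mu_k$ is assumed to converge.

**Theorem 2 (Consistency).** Consider solutions of Problem $P_{N\lambda}$ satisfying Assumptions 1–3. The limit $(x^\infty,u^\infty)$ is admissible, and the following hold.

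1. If $0<a\le\frac12$ and $\Gamma_N\le e^{\kappa(a)N+o(N)}$, then $\lambda_k,\mu_k$ converge locally uniformly on $[0,a)\cup(1-a,1]$. The limits $\lambda^\infty,\mu^\infty$ satisfy (4) on that set.
2. If $\Gamma_N=O(\sqrt N)$, the limits extend to a solution of Problem $P_\lambda$ on $[0,1]$. Both $\mathcal B\lambda$ and the averaged coefficients $(S\lambda)_k$, $0\le k<N$, converge uniformly to $\lambda^\infty$.
3. If $\Gamma_N\to0$, then $\lambda_k$ and $\mu_k$ themselves converge uniformly on $[0,1]$.

**Proof:** Since $(Dx)_k$ is a convex combination of adjacent slopes, passing to the limit in (3) proves admissibility.

*Step 1: elimination of $\mu$.* By (3) and (5), each term of $\mu_k^\top h^{[k]}$ is at most $C\delta_D^N$, and the sum is at least $-\delta_D^N$. Hence each term is $O(\delta_D^N)$.

Fix $t'$. For $t_k$ near $t'$, the multipliers of the constraints inactive at $t'$ are therefore $O(\delta_D^N)$. By Assumption 3, the others are determined by $\mathcal L_u^{[k]}=O(\delta_D^N)$ through a pseudoinverse. A partition of unity gives continuous functions $\alpha,B$ on $[0,1]$ such that, uniformly in $k$,
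$$
\mu_k=\alpha(t_k)+B(t_k)\lambda_k+o(1)(1+\|\lambda_k\|).\tag{13}
$$
Define continuous $\gamma,A$ by $\gamma+A\lambda=\mathcal L_x(x^\infty,u^\infty,\lambda,\alpha+B\lambda)$. Then
$$
\mathcal L_x^{[k]}=\gamma(t_k)+A(t_k)\lambda_k+o(1)(1+\|\lambda_k\|).
$$
By (6) and (7), Lemma 5 applies.

*Step 2: an Euler scheme for $\sigma$.* Let $\lambda^-$ solve $\dot\lambda=-\gamma-A\lambda$ on $[0,1]$, with initial value the limit of $-G_0$. Summing (6) and the first condition in (7), and using Lemma 1(1) and (2), gives
$$
\sigma_k=\lambda^-(0)-w\sum_{i\le k}\big(\gamma(t_i)+A(t_i)\sigma_i\big)+R_k,
$$
$$
R_k=w\sum_{i\le k}\frac{i+1}{N+1}A(t_i)d_i+o(1)\Big(1+w\sum_{i\le k}\|\lambda_i\|\Big).
$$
By Gronwall's inequality, $\sigma_k-\lambda^-(t_k)\to0$ uniformly on any initial range of indices on which $R_k\to0$ uniformly.

*Step 3: item 1.* For $t_k\le a'<a$ we have $\Gamma_N\theta_k\le e^{(\kappa(a)-\kappa(a'))N+o(N)}\to0$. By Lemma 5, $d_k\to0$ and $\sigma_k$ is bounded on this range. Hence $R_k\to0$, and $\lambda_k$ converges to $\lambda^-$. By (13), $\mu_k$ converges to $\alpha+B\lambda^-$. Passing to the limit in (5) gives the remaining conditions on $[0,a)$. The interval $(1-a,1]$ is treated from the right end.

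*Step 4: items 2 and 3.* Let $\Gamma_N=O(\sqrt N)$. Lemma 5 and $\sum_k\theta_k\le C\sqrt N$ give
$$
\max_k\|\sigma_k\|\le C,\qquad w\sum_k\|d_k\|\le C,\qquad\max_k\|\lambda_k\|\le C\sqrt N.
$$
The partial sums $w\sum_{i\le k}d_i=w(\lambda_{k+1}-\lambda_0)$ therefore tend to zero uniformly. Approximate $tA(t)$ uniformly by step functions. The bound on $w\sum\|d_k\|$ controls the approximation error, so $R_k\to0$ uniformly for all $k<N$.

Thus $\sigma$ converges uniformly to $\lambda^\infty:=\lambda^-$, and the second condition in (7) gives terminal transversality. Put $\mu^\infty=\alpha+B\lambda^\infty$. Item 1 with $a=\frac12$ gives (4) for $t\ne\frac12$, and continuity gives it at $\frac12$.

Now apply Lemma 3 to $v_j=\lambda_j-\lambda^\infty(t_j)$. We have $Sv\to0$ and $v_0,v_N\to0$. For $0<j<N$, we have $\|v_j\|/\binom Nj\le CN^{-1/2}$. Hence $\mathcal Bv\to0$, and Bernstein's theorem gives $\mathcal B\lambda\to\lambda^\infty$.

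Finally, if $\Gamma_N\to0$, then $\max\|d_k\|\to0$ by Lemma 5. Item 3 follows from Lemma 1(2) and (13). ∎

**Remark 2.** The set in item 1 cannot be enlarged. In Theorem 1(3), take $\delta_P^N=1/N$ and a trajectory whose speed is constant on no subinterval of $(a,1-a)$. Then $\Gamma_N\le e^{\kappa(a)N+o(N)}$, while (4) fails on every such subinterval, for every choice of multipliers.

## 6 Examples

Both examples are analyzed with $\delta_P^N=\delta_D^N=0$.

### 6.1 Example 1: local minimizers above the threshold

For scalar states $\xi,z$ and a scalar control $u$, minimize $\frac12(\xi(1)-1)^2$ subject to
$$
\dot\xi=0,\qquad\dot z=\xi u,\qquad z(0)=0.
$$
Write $\lambda=(p,\ell)$. Conditions (4) give $\ell\equiv0$, $p\equiv0$ and $\xi\equiv1$. Thus the zero trajectory is not an extremal.

**Theorem 3 (Sharpness).** Let $M_N/\sqrt N\to\infty$. For this example, Problem $P_N^0$ has local minimizers with exact KKT multipliers that satisfy Assumption 2 and $\Gamma_N\le M_N$, and that converge to the zero trajectory.

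Consequently, a bound $\Gamma_N\le M_N$ guarantees an extremal limit for all problems and sequences satisfying Assumptions 1–3 if and only if $M_N=O(\sqrt N)$.

**Proof:** Let $\psi$ be the continuous function equal to $0$ on $(-\infty,-1]$, equal to $1$ on $[1,\infty)$, and affine in between. Set $\xi_k=z_k=0$, $\nu_N=0$, $u_0=u_N=0$ and
$$
p_k=-\psi\Big(\frac{k-N/2}{\sqrt N}\Big),\qquad\ell_k=\frac{M_N}4\hat g_k,\qquad u_k=\frac{(D^*p)_k}{\ell_k}\quad(0<k<N).
$$
The dynamics hold, and $\mathcal L_u=\ell\xi=0$. Condition (6) follows from $\ell_ku_k=(D^*p)_k$ and $D^*\ell=0$. Condition (7) follows from $(Sp)_0=0$, $(Sp)_{N-1}=-1$ and $S\ell=0$. Clearly $\Gamma_N\le M_N$.

For $0<k<N$, Lemma 1(3) gives $|(D^*p)_k|\le\sqrt N$, and this quantity vanishes unless $|k-N/2|\le\sqrt N+1$. By (1), $\max|u_k|\le C\sqrt N/M_N\to0$.

At any feasible point of $P_N^0$, the coefficients $\xi_k$ have a common value $\xi$, and
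$$
\xi\sum_k\ell_ku_k=\sum_k\ell_k(Dz)_k=0 .
$$
At our point, Lemma 1(1) gives $\sum_k\ell_ku_k=N+1\ne0$. All nearby feasible points therefore have $\xi=0$ and the same cost, so our point is a (nonstrict) local minimizer.

For the last statement, use Theorem 2 if $M_N=O(\sqrt N)$. Otherwise, apply the construction along a subsequence. ∎

### 6.2 Example 2: global minimizers with divergent multipliers

Let $n\ge2$, and let superscripts label components. Minimize $\int_0^1\big(\frac12u^2+\frac34u-x^n\big)dt$ subject to
$$
\dot x^i=x^{i+1}\ (i<n),\qquad\dot x^n=u,\qquad x(0)=0,\qquad u\ge0.
$$
The cost equals $\int\big(\frac12u^2+(t-\frac14)u\big)dt$. The unique solution is $u^*=(\frac14-t)_+$, with costate $(0,\dots,0,t-1)$ and multiplier $\mu^*=(t-\frac14)_+$.

In $P_N^0$ the state is a linear function of the control, the cost is strictly convex in the control, and the constraints are linear. Hence there is a unique minimizer, and it has KKT multipliers.

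**Theorem 4.** Along even $N$, the minimizers of $P_N^0$, with any choice of KKT multipliers, satisfy Assumption 2 with the optimal solution as limit. However,
$$
cN^{(n-1)/2}\le\Gamma_N\le2\max_k\|\lambda_k\|\le CN^{(n-1)/2}.
$$

**Proof:** *Step 1: the multipliers.* For $1\le k\le N$, stationarity in $x$ reads
$$
(D^*\lambda^1)_k=0,\qquad(D^*\lambda^i)_k=\lambda_k^{i-1}\ \ (1<i<n),\qquad(D^*\lambda^n)_k=\lambda_k^{n-1}-1.
$$
By Lemma 1, each equation determines its unknown up to a multiple of $g$. On samples of polynomials, $D$ acts by
$$
(Dq)(t)=Nt\,[q(t)-q(t-\tfrac1N)]+N(1-t)[q(t+\tfrac1N)-q(t)].\tag{14}
$$
It annihilates constants and sends $t^i$ to $i(1-\frac{i-1}N)t^{i-1}$ plus lower terms. By Lemma 1(4) and a dimension count, the general solution is
$$
\lambda^i=\hat g\,D^{n-i}q\ \ (i<n),\qquad\lambda_k^n=\frac{k+1}{N+2}-1+\hat g_kq(t_k),\qquad\deg q<n.\tag{15}
$$
Put $\phi_k=\frac{k+1}{N+2}-\frac14$ and $s_-=\max(-s,0)$. Conditions (5) give $u_k=(\phi_k+\hat g_kq(t_k))_-$. Since $u=D^nx^1$, Lemma 1(4) also gives
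$$
\sum_k\hat g_ku_k\pi(t_k)=0\quad\text{for all polynomials }\pi\text{ with }\deg\pi<n.\tag{16}
$$
Thus $q$ is a stationary point, hence a minimizer, of the convex function $\sum_k(\phi_k+\hat g_kq(t_k))_-^2$. Comparison with $q=0$ yields
$$
\sum_ku_k^2\le\sum_k(\phi_k)_-^2\le N.\tag{17}
$$

*Step 2: the upper bound.* Write $t=\frac12+s/\sqrt N$. We use the following fact. If $\hat g_kq(t_k)\ge-M$ at all nodes with $|s|\le1$, then the coefficients of $q$ in the variable $s$ are $O(M)$. Indeed, norms on polynomials of degree less than $n$ are equivalent. So at some two consecutive nodes in $|s|\le1$, the polynomial $q$ has the same sign and at least half its maximum modulus on that interval. At one of them $\hat g_k$ has the opposite sign, and $|\hat g_k|\ge c$ by (1).

By (17), the fact applies with $M=1+\sqrt N$. Hence $\max_{[0,1]}|q|\le CN^{n/2}$. Let $k_0=\lfloor(N-2)/4\rfloor$, the last index with $\phi_k\le0$. By (1), $u_k-(\phi_k)_-$ is exponentially small for $k\le k_0$. By (17), $u_k$ is then exponentially small for $k>k_0$.

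We can now apply the fact with $M=2$, so $q$ has bounded coefficients in $s$. By (14), each application of $D$ increases this bound by at most a factor $C\sqrt N$. Equations (1) and (15) give the upper bound.

*Step 3: the lower bound.* Let $Z=\{k>k_0:u_k>0\}$. For $k\in Z$,
$$
-\hat g_kq(t_k)>\phi_k\ge\frac1{4(N+2)}.
$$
By (1) and the bound on $q$, this forces $|t_k-\frac12|\le N^{-1/3}$, and hence $\phi_k\ge\frac15$.

For even $N$ we have $(\phi_{k_0-i})_-=(i+\vartheta)/(N+2)$ with $\vartheta\in\{0,\frac12\}$. Also $\hat g_{k_0-i}/\hat g_{k_0}\to(-\frac13)^i$, and the modulus of this ratio is at most $3^{-i}$. Moreover,
$$
\sum_{i\ge0}(-\tfrac13)^i(i+\vartheta)=\tfrac34\vartheta-\tfrac3{16}=\pm\tfrac3{16}.
$$
Evaluating the part $k\le k_0$ of (16) by dominated convergence, we find $\beta_N\ne0$ such that
$$
\sum_{k\in Z}\hat g_ku_k\pi(t_k)=\beta_N\big(\pi(\tfrac14)+o(1)\|\pi\|_\infty\big),\tag{18}
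$$
uniformly over $\deg\pi<n$.

We use a classical alternation argument. Suppose that $\hat g_k$ changes sign at most $n-2$ times along $Z$. Then there is a polynomial $\pi$ of degree at most $n-2$, with leading coefficient $\pm1$ and all roots within $N^{-1/3}$ of $\frac12$, such that $\hat g_k\pi(t_k)>0$ on $Z$. Applying (18) to $\pi$ and to $(t-\frac12)\pi$ gives
$$
\tfrac14|\pi(\tfrac14)|+o(1)\le N^{-1/3}\big(|\pi(\tfrac14)|+o(1)\big).
$$
This is impossible, since $|\pi(\frac14)|\ge c$.

Hence $q$ alternates in sign at $n$ nodes of $Z$, where $|q(t_k)|\ge1/(5|\hat g_k|)$. The coefficient of $t^{n-1}$ in $q$ is the divided difference at these nodes, and all its terms have the same sign. Keep only the node farthest from $\frac12$, at distance $s/\sqrt N$. By (1), the modulus of the coefficient is at least
$$
c\,e^{cs^2}\big(\sqrt N/2s\big)^{n-1}\ge c'N^{(n-1)/2}.
$$
By (14) and (15), $\lambda^1$ is $\hat g$ times a constant of at least this order. The lower bound on $\Gamma_N$ follows.

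*Step 4: Assumption 2.* Step 2 gives $u_k=u^*(t_k)+O(1/N)$. Suppose that $v_0=0$ and $(Dv)_j=\Phi(t_j)+O(1/N)$, with $\Phi$ Lipschitz. The errors $\epsilon_j=\Delta_jv-\Phi(t_j)$ satisfy
$$
|\epsilon_j|\le\frac j{N-j}|\epsilon_{j-1}|+\frac CN,\qquad j\le N/2 .
$$
The ratio is at most $1$, and it is at most $1-2N^{-1/2}$ for $j\le N/2-\sqrt N$. Thus $\epsilon_j=O(N^{-1/2})$, and the same holds on the right half by symmetry. The identity
$$
w\sum_{j\le k}(Dv)_j=v_k+w(N-k)(v_{k+1}-v_k)
$$
then gives $v_k=\int_0^{t_k}\Phi+O(1/N)$. Apply this successively to $x^n,\dots,x^1$. Finally, (7) and (15) give $\nu_N\to(0,\dots,0,1)$. ∎

**Remark 3.** For the double integrator, $\Gamma_N$ has exactly the critical order $\sqrt N$ along even $N$. The coefficients $\lambda_k$ diverge, so the Covector Mapping Theorem of [1] does not apply. Theorem 2 does apply, and shows that $\mathcal B\lambda$ and $S\lambda$ converge uniformly to the costate. The cases $n\ge3$ show that the $\sqrt N$ bound, although optimal as a general condition, is not necessary for an individual sequence to have an extremal limit.

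## 7 Conclusions

The Bernstein differentiation matrix supplies the transversality conditions, but it leaves an alternating dual mode concentrated at the midpoint. For the nonholonomic integrator, this mode lets every admissible $\mathcal C^1$ trajectory appear as a limit of the relaxed KKT system. For subexponential tolerances it can do so without appearing in the costate polynomials. Under Assumptions 1–3, one closure condition, $\|\lambda_{m+1}-\lambda_m\|=O(\sqrt N)$, restores consistency, and its order cannot be increased.
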